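# A SHORT PROOF OF THE NEURAL ENCODING OF METALEVEL PRIORITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of d'Avila Garcez, Broda and Gabbay that their single hidden layer network computes the consequence operator of a finite, linearly ordered logic program whose conflicting rules have alternating conclusions. The proof keeps their weights and their whole range of thresholds, apart from two misprints which we show must be corrected.

## 1. INTRODUCTION

A conflict between two rules of a logic program can be settled by giving one of them priority, as in Nute's defeasible logic [9]. D'Avila Garcez, Broda and Gabbay [5] showed how to place such priorities in the output weights of a *C-IL²P* network [6]. Their main result [5, Theorem 3.1] says that the construction is correct for linear orders, where conflicting rules conclude $x$ and $\neg x$ in turn. Their proof is an induction over worst-case real activations. It has five cases, of which one is written out.

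Some of the ideas involved are classical. Linearly ordered rules form a decision list [10], and the alternating list is Beigel's ODD-MAX-BIT function [1]. Decision lists of threshold functions can be computed by threshold circuits of depth two ([11], see also [4, Section 5.2]), and sigmoidal gates can simulate threshold gates [8]. These facts give *some* correct network. So does compiling the priorities into the rules, as in [2]. Neither route verifies the network of [5], whose weights, thresholds and activation level are prescribed.

Our proof rests on one observation: *the interval of active values is a translate of the interval of inactive values.* The input to a neuron is therefore a fixed multiple of a sum of weights, plus a term whose range does not depend on which rules fire. The thresholds of [5] absorb this term, and the sum of weights is bounded by telescoping. The telescoping step corresponds to inequality (6) of [5]. For unperturbed weights it is a familiar property of the sequence $1,-1,2,-3,5,\dots$ studied by Bunder [3]. The simplification comes from separating this step from the real activations. It treats both output neurons and lists of either parity at once, and it uses no result from the literature.

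Section 2 proves the observation and deduces the correctness of the basic translation. Section 3 proves the main theorem and, by the same lemma, the theorem of [5] on two-level partial orders. Section 4 concludes.

## 2. THE *C-IL²P* TRANSLATION

A program $\mathcal P$ is a finite set of propositional rules $L_1,\dots,L_k\to x$. The head $x$ is a literal, that is, an atom or its explicit negation, and $\neg x$ denotes its complement. Each $L_i$ is a literal or the default negation $\sim L$ of a literal $L$. An interpretation $I$ is a set of literals; $L$ holds if $L\in I$, and $\sim L$ holds if $L\notin I$. A rule *fires* if its whole body holds, and $T_{\mathcal P}(I)$ is the set of heads of the rules that fire.

**Notation.** Fix $\beta>0$ and an activation level $A\in(0,1)$, called $A_{\min}$ in [5]. Put
$$h(z)=\frac{2}{1+e^{-\beta z}}-1,\qquad c=h^{-1}(A)=-h^{-1}(-A)=\frac1\beta\ln\frac{1+A}{1-A}.$$
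A value is *active* if it lies in $[A,1]$, and *inactive* if it lies in $[-1,-A]$. A neuron with inputs $y_k$, weights $w_k$ and threshold $\theta$ has *potential* $\sum w_ky_k$ and value $h(\sum w_ky_k-\theta)$. It is thus active exactly when its potential is at least $\theta+c$, and inactive exactly when its potential is at most $\theta-c$.

A layer of neurons labelled by literals *represents* $I$ if the neurons of the literals in $I$ are active and the others are inactive. A network *computes* an operator $T$ if its output layer represents $T(I)$ whenever its input layer represents $I$. The inputs need not be $\pm1$, so the outputs may be fed back.

When all the inputs of a neuron are inactive, its potential lies between
$$\mathrm{lo}=-\sum_{w_k>0}w_k-A\sum_{w_k<0}w_k\qquad\text{and}\qquad \mathrm{hi}=-A\sum_{w_k>0}w_k-\sum_{w_k<0}w_k .$$

**Lemma 2.1.** *Suppose that the threshold of a neuron satisfies, for some real $s$ and $t$,*
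$$\mathrm{hi}+(1+A)t+c\ \le\ \theta\ \le\ \mathrm{lo}+(1+A)s-c. \tag{1}$$
*Let every input be active or inactive, and let $S$ be the sum of the weights of the active inputs. Then the neuron is active if $S\ge s$, and inactive if $S\le t$.*

*Proof.* Subtracting $1+A$ from each active input makes all inputs inactive and subtracts $(1+A)S$ from the potential. So the original potential lies between $\mathrm{lo}+(1+A)S$ and $\mathrm{hi}+(1+A)S$. By (1), it is at least $\theta+c$ if $S\ge s$, and at most $\theta-c$ if $S\le t$. ∎

The following algorithm and proposition are due to d'Avila Garcez and Zaverucha [6], who built on [7]. The lemma gives a quick proof.

- **Translation Algorithm**

1. Let $k_r$ be the length of the body of rule $r$, let $\mu_x$ be the number of rules with head $x$, and let $K$ be the largest of all these numbers. Choose
$$A>\frac{K-1}{K+1},\qquad W\ge\frac{2c}{1+A-K(1-A)}.$$
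2. Give each rule $r$ a hidden neuron with threshold $(1+A)(k_r-1)W/2$. Each body element $L$ or $\sim L$ contributes a connection from input neuron $L$, of weight $W$ or $-W$ respectively.
3. Give each head $x$ an output neuron with threshold $(1+A)(1-\mu_x)W/2$. Connect each rule with head $x$ to it with weight $W$.

**Proposition 2.1.** *If the input layer represents an interpretation, then a hidden neuron is active when its rule fires and inactive otherwise. The network computes $T_{\mathcal P}$.*

*Proof.* Take a neuron with $n\le K$ inputs of weight $W$, and put $s=pW$ and $t=(p-1)W$ for an integer $p$. The interval (1) has length $(1+A-n(1-A))W-2c\ge0$ and midpoint $(1+A)(2p-1-n)W/2$. With this midpoint as threshold, the neuron is active if at least $p$ inputs are active, and inactive otherwise. Step 2 is the case $p=n=k_r$, once an input $y$ of weight $-W$ is read as an input $-y$ of weight $W$. Step 3 is the case $p=1$, $n=\mu_x$. ∎

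## 3. ENCODING METALEVEL PRIORITIES

**Example 3.1.** Take the rules $r_1: weekday\to open$, $r_2: holiday\to\neg open$ and $r_3: emergency\to open$, with $r_3\succ r_2\succ r_1$. Give them the weights $1,-1,2$. The weights of the firing rules add up to at least $1$ when $open$ should be concluded, and to at most $0$ otherwise. This is the kind of gap that Lemma 2.1 uses.

As in [5, Section 3], priorities act between rules with complementary heads, and a firing rule removes the conflicting rules below it.

**Definition 3.1.** A literal $x$ belongs to $T_{\mathcal P_\succ}(I)$ if some rule $r$ with head $x$ fires and no rule $r'\succ r$ with head $\neg x$ fires.

### 3.1. Linearly Ordered Theories

Let $\succ$ be linear. Then $x$ is concluded exactly when, among the rules for $x$ and $\neg x$, some rule fires and the highest firing rule has head $x$.

For each pair $x,\neg x$ of which both members occur as heads, list their rules as $(r_1,\dots,r_j)$ with $r_j\succ\dots\succ r_1$. Name the pair so that $r_1$ has head $x$. The construction in [5] presupposes that the heads in each list *alternate* (see footnote 5 and Figure 3 there). Other linear orders are covered by Proposition 3.1 below.

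- **Metalevel Priorities Algorithm 1 (Linear Ordering)** [5]

1. Choose $0<\varepsilon<W$ and put
$$w_1=W,\qquad w_2=-W+\varepsilon,\qquad w_i=w_{i-2}-w_{i-1}+(-1)^{i+1}\varepsilon\quad(i\ge3). \tag{2}$$
2. For $n\ge1$, put
$$\begin{aligned}
\lambda_n&=(1-A)W+\varepsilon A-A\sum_{\substack{3\le k\le n\\ k\text{ odd}}}w_k-\sum_{\substack{4\le k\le n\\ k\text{ even}}}w_k+c,\\
\rho_n&=AW-A\sum_{\substack{2\le k\le n\\ k\text{ even}}}w_k-\sum_{\substack{3\le k\le n\\ k\text{ odd}}}w_k-c.
\end{aligned}$$
3. For each list $(r_1,\dots,r_j)$, rewire the two output neurons:

   (a) connect $r_1,\dots,r_j$ to $x$ with weights $w_1,\dots,w_j$, and choose any threshold in $(\lambda_j,\rho_j)$;

   (b) connect $r_2,\dots,r_j$ to $\neg x$ with weights $w_1,\dots,w_{j-1}$, and choose any threshold in $(\lambda_{j-1},\rho_{j-1})$.

This is the algorithm of [5] with two misprints corrected. Remark 3.1 shows that the theorem is false if either is kept.

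**Theorem 3.1** ([5, Theorem 3.1]). *Let $\succ$ be a linear order on $\mathcal P$ in which the heads of conflicting rules alternate. Every network obtained from $\mathcal P$ by the Translation Algorithm followed by Algorithm 1 computes $T_{\mathcal P_\succ}$.*

*Proof.* Proposition 2.1 covers the hidden neurons and the output neurons that were not rewired. A rewired neuron has weights $w_1,\dots,w_n$ and a threshold in $(\lambda_n,\rho_n)$. Whether it is $x$ or $\neg x$, we must show that it is active if its last active input has odd index, and inactive otherwise.

By (2), the weights of odd index are positive and those of even index are negative. Substituting $w_1=W$ and $w_2=-W+\varepsilon$ into $\mathrm{lo}$ and $\mathrm{hi}$ gives
$$\lambda_n=\mathrm{hi}+(1+A)\varepsilon+c,\qquad \rho_n=\mathrm{lo}+(1+A)W-c,$$
except that $\lambda_1$ is larger by $W-\varepsilon$. Hence (1) holds with $s=W$ and $t=\varepsilon$.

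Let $d_i=w_i+(w_{i-1}+w_{i-3}+\cdots)$ be the sum of $w_i$ and all earlier weights of the opposite sign. By (2),
$$d_1=W,\qquad d_2=\varepsilon,\qquad d_i-d_{i-2}=w_i+w_{i-1}-w_{i-2}=(-1)^{i+1}\varepsilon .$$
So, if the last active input has index $i$,
$$S\ge d_i\ge W\quad\text{for odd } i,\qquad\qquad S\le d_i\le\varepsilon\quad\text{for even } i.$$
If no input is active, then $S=0\le\varepsilon$. Lemma 2.1 finishes the proof. ∎

**Example 3.2.** Take $j=5$, $\beta=1$, $A=0.9$, $W=20$ and $\varepsilon=0.1$. The weights are $20,-19.9,40,-60,100.1$, and the $d_i$ are $20,\ 0.1,\ 20.1,\ 0,\ 20.2$. The range $[\mathrm{lo},\mathrm{hi}]$ is $[-88.19,-64.19]$ for $x$ and $[11.91,25.9]$ for $\neg x$. To two decimals, the threshold intervals are $(-61.06,-53.13)$ and $(29.03,46.97)$. These weights and intervals agree with [5, Example 3.2].

**Remark 3.1 (The two misprints).** In both counterexamples, $\beta=1$, $W=20$, $\varepsilon=0.1$, and the body of each rule is a single atom that occurs nowhere else.

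(i) The recurrence printed in [5] for the weights into $\neg x$ reverses the sign of $\varepsilon$ from the third weight on, although the example in [5] uses (2). For $j=5$, the printed weights are $20,-19.9,39.8,-59.6$. With $A=0.999$, the printed bounds allow $\theta_{\neg x}=51.97$. If exactly $r_3$ and $r_4$ fire, the potential of $\neg x$ is at most $59.54$, while $\theta_{\neg x}+c>59.57$. So $\neg x$ fails to be active.

(ii) For even $j$, [5] takes $\theta_x$ from its formula for $\theta_2$, whose summation limits were written for odd $j$. That formula must be read with $j+1$ in place of $j$, which gives $(\lambda_j,\rho_j)$. Otherwise, $j=4$ and $A=0.9$ allow $\theta_x=6$. If no rule fires, the potential of $x$ is then at least $11.91>6+c$, so $x$ is wrongly active.

**Remark 3.2 (Thresholds exist for suitable $A$ and $W$).** The interval (1) has length
$$(1+A)(s-t)-(1-A)\sum|w_k|-2c. \tag{3}$$
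Let $\mathcal P$ have $q$ rules. In the Translation Algorithm, choose also $A\ge1-2^{-q-1}$ and then $W>2\varepsilon+4c$. By (2), $|w_k|\le2^{k-1}W$, so (3) gives $\rho_n-\lambda_n\ge W/2-\varepsilon-2c>0$ for $2\le n\le q$. The same bound holds for $\rho_1-\lambda_1=(2A-1)W-\varepsilon A-2c$. Thus Algorithm 1 can be carried out.

When the heads do not alternate, the lemma applies to the usual decision list weights.

**Proposition 3.1.** *For every linear order $\succ$ on $\mathcal P$, one can choose $A$ and $W$ in the Translation Algorithm, and then change only the output weights and thresholds, so that the network computes $T_{\mathcal P_\succ}$.*

*Proof.* Choose $A$ and $W$ as in Remark 3.2, with any $\varepsilon>0$, and number all the rules so that $r_q\succ\dots\succ r_1$. Connect $r_i$ to $x$ with weight $2^{i-1}W$ if its head is $x$, and with weight $-2^{i-1}W$ if its head is $\neg x$. In absolute value, each weight exceeds the total of the earlier ones by at least $W$. So $S\ge W$ if $x$ is to be concluded, and $S\le0$ otherwise. By (3), the interval (1) for $s=W$, $t=0$ has length at least $W/2-2c>0$. Choose $\theta_x$ in it and apply Lemma 2.1. ∎

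### 3.2. Partially Ordered Theories

The second theorem of [5] concerns a *two-level* order. There are $n\ge1$ rules with head $x$ and $m\ge1$ rules with head $\neg x$. Each of the latter has priority over each of the former, and there are no other priorities.

- **Metalevel Priorities Algorithm 2 (Partial Ordering)** [5]

1. In the Translation Algorithm, take also $A>\dfrac{n(m+1)-1}{n(m+1)+1}$.
2. Choose $\delta$ with
$$\frac{1-2n+A}{m-1-(m+1)A}<\delta<\frac{1-n+(n+1)A}{m(1-A)}.$$
3. Put $\alpha=\max\{n+\delta(m-1-A),\ m\delta-nA\}$ and $\gamma=1-n+A+mA\delta$. Choose $\delta'\in(\alpha,\gamma)$ and
$$W'>\max\Big\{\frac{c}{\delta'-\alpha},\ \frac{c}{\gamma-\delta'},\ W\Big\}.$$
4. Give output neuron $x$ weight $W'$ from each rule for $x$, weight $-\delta W'$ from each rule for $\neg x$, and threshold $\delta'W'$.

**Theorem 3.2** ([5, Theorem 3.2]). *For a two-level order $\succ$, every network obtained from $\mathcal P$ by the Translation Algorithm and Algorithm 2 computes $T_{\mathcal P_\succ}$.*

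*Proof.* By Proposition 2.1, only the output neuron $x$ needs checking. Step 1 gives $A>(m-1)/(m+1)$, so the lower bound in step 2 is a quotient of two negative numbers, and $\delta>0$. Hence $\mathrm{lo}=(mA\delta-n)W'$ and $\mathrm{hi}=(m\delta-nA)W'$.

If $x$ is to be concluded, then $S\ge W'$. Otherwise, either no rule for $x$ fires and $S\le0$, or some rule for $\neg x$ fires and $S\le(n-\delta)W'$. For $s=W'$ and $t=\max\{n-\delta,0\}W'$, condition (1) reads
$$\alpha W'+c\le\delta'W'\le\gamma W'-c.$$
This holds by step 3, so Lemma 2.1 applies. ∎

## 4. CONCLUSION

The correctness of the *C-IL²P* translation and of both priority algorithms of [5], the first with its misprints corrected, follows from the identity $[A,1]=[-1,-A]+(1+A)$. In each case the conditions on the threshold reduce to (1), and what remains is a bound on a sum of weights. For alternating linear orders, that bound is one telescoping identity.
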